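Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON RITZ'S METHOD AND THE GREEN OPERATOR FOR THE DIRICHLET PROBLEM IN AN ARBITRARY OPEN SET

Kantorovitch [1] reduced the Dirichlet problem for an elliptic equation to a sequence of Poisson problems. He pointed out that the reduction needs the Green function of the domain, and proposed to map the domain onto a circle. We ask how much one really has to know about the domain. We show that for **every** open set $D\subset\mathbb R^d$ and **every** locally integrable coefficient $c\ge0$ it suffices to know the functions $h_\lambda$ defined by

$$-\Delta h_\lambda+ch_\lambda+\lambda h_\lambda=\lambda \ \text{ in } D,\qquad h_\lambda=0 \ \text{ outside } D. \tag{1}$$

Let $H=-\Delta+c$ with Dirichlet conditions. There are two main results.

*Ritz's method.* Let $D$ lie in the unit cube, and let $Hu=f$ with $|f|\le1$. Take as trial functions the products of the single weight $h_1$ with piecewise multilinear functions on a grid of step $1/n$. Then the minimum of the energy functional is found with an error at most $C/n$, where $C$ depends on $d$ alone. This order is exact (Theorem 2).

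*The Green operator.* In the sense of quadratic forms,

$$\frac1{3600}\,H^{-1}\ \le\ \int_0^\infty h_\lambda(\lambda-\Delta)^{-2}h_\lambda\,d\lambda\ \le\ 7\,H^{-1}, \tag{2}$$

where $(\lambda-\Delta)^{-2}$ is the elementary convolution in the whole space. The same constants serve in all dimensions, and for fractional and lattice Laplacians as well (Theorem 4). For the Laplacian the corresponding formula for $H^{-s}$ holds when $0<s<3/2$, with constants depending on $d$ and $s$. The bound $3/2$ is exact (Theorem 3).

The general idea is that the irregularities of a solution at the boundary can be divided out. The quotient $u/h_1$ need not be continuous across a slit, so no boundary Harnack principle is available. But the positive and negative parts of $u-th_1$ are almost subharmonic and live on disjoint sets. This gives a substitute which is independent of the domain (Theorem 1). The constants in (2) come from a separate, algebraic argument.

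The functions (1) are regarded as given, and we make no claim about the cost of computing them. Earlier work is discussed at the end.

**1. Notation. Passage to the Limit.** Let $X$ be $\mathbb R^d$ or $\mathbb Z^d$. Let $L\ge0$ be a self-adjoint operator in the real space $L^2(X)$ such that each $e^{-tL}$ is convolution with a symmetric probability measure. In sections 2–4 we take $L=-\Delta$ on $\mathbb R^d$, and $C$ denotes constants depending only on $d$.

Let $D\subset X$ be open and $0\le c\in L^1_{\rm loc}(D)$. Put

$$E(u)=\|L^{1/2}u\|^2+\int cu^2,\qquad E_1(u)=E(u)+\|u\|^2 .$$

The *energy space* is the closure, with respect to $E_1$, of the functions of finite energy which vanish outside a compact subset of $D$. For $L=-\Delta$ and bounded $c$ it is $H^1_0(D)$. Let $H$ be the corresponding operator in $L^2(D)$. Extending functions by zero, we set

$$R_\lambda=(L+\lambda)^{-1},\qquad G_\lambda f=(H+\lambda)^{-1}(1_Df),\qquad h_\lambda=\lambda G_\lambda1,\qquad A_\lambda(f)=\|R_\lambda(h_\lambda f)\|.$$

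We have $0\le G_\lambda f\le R_\lambda f$ for $f\ge0$. Thus $G_\lambda$ acts on bounded functions, and $0\le h_\lambda\le1$. In probabilistic terms, $h_\lambda$ is the probability of surviving until an independent exponential time of mean $1/\lambda$.

The general $H$ is reached from the operators $L+V$ on all of $X$, with bounded $V\ge0$, by two passages to the limit. First fix a compact $K\subset D$, take $V=\min(c,j)$ on $K$ and $V=j$ outside $K$, and let $j\to\infty$. Then let $K$ exhaust $D$. If we wish, we may begin by replacing $L$ with the bounded operators $j(I-jR_j)$, which increase to $L$.

At each stage $R_\lambda$ and $G_\lambda$ converge strongly, by the monotone convergence theorems for forms [3]. For a ball $B$ and $|f|\le1$ we have

$$|\lambda G_\lambda(f-1_Bf)|\le1-\lambda R_\lambda1_B .$$

Hence $G_\lambda f$ converges locally in $L^2$ for every bounded $f$. In particular $h_\lambda$ does, and so $A_\lambda(f)$ converges for $f\in L^2$. Finally,

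$$E_1(w)=\sup_y\,[\,2(w,y)-(G_1y,y)\,],$$

with the value $+\infty$ outside the energy space. Therefore $E_1$ is lower semicontinuous along these passages when $w$ converges in $L^2$.

**2. The Quotient of Two Solutions.** In sections 2–4 we write $h=h_1$.

**Theorem 1.** *Let $|f|\le1$ and $u=G_1f$. Then for almost all $x,y$*

$$|u(x)h(y)-u(y)h(x)|^2\le C\,|x-y|^2\,h(x)h(y).$$

We use the Alt–Caffarelli–Friedman formula [4] in the form due to Caffarelli, Jerison and Kenig ([5], Theorem 1.3 and Remark 1.5). Let $d\ge2$, and let $w_+,w_-$ be continuous in the ball $B_2$, with $0\le w_\pm\le1$, $\Delta w_\pm\ge-1$ and $w_+w_-=0$. Then

$$\int_{B_r}\frac{|\nabla w_+|^2}{|x|^{d-2}}\cdot\int_{B_r}\frac{|\nabla w_-|^2}{|x|^{d-2}}\le Cr^4\qquad(0<r\le1). \tag{3}$$

*Proof.* By section 1 we may assume $H=-\Delta+V$ with $V$ bounded. We may also assume $d\ge2$, adding a dummy variable if necessary. Then $u,h\in C^1$, $h>0$ and $|u|\le h\le1$.

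Let $|t|\le1$ and $w=(u-th)/2$. Since $\Delta w=(V+1)w-(f-t)/2$, Kato's inequality shows that the positive and negative parts of $w$ satisfy $\Delta w_\pm\ge-1$. Fix any point as the origin, and put $M_\pm(r)=\sup_{B_r}w_\pm$ and $\Pi=M_+M_-$. If $m_\pm$ is the mean of $w_\pm$ over $B_r$, the mean value inequality gives

$$M_\pm(r/2)\le2^dm_\pm+r^2 .$$

Let $r\le1$. If one of the sets $\{w_\pm>0\}$ fills at most the fraction $2^{-d-3}$ of $B_r$, we obtain $\Pi(r/2)\le\Pi(r)/8+r^2$.

Otherwise each of $w_\pm$ vanishes on at least that fraction of $B_r$. Poincaré's inequality then gives $m_\pm^2\le Cr^{2-d}\int_{B_r}|\nabla w_\pm|^2$. By (3), $m_+m_-\le Cr^2$, and hence $\Pi(r/2)\le Cr^2$.

In both cases $\Pi(r/2)\le\Pi(r)/8+Cr^2$. Since $\Pi\le1$, iteration gives $\Pi(r)\le Cr^2$ for all $r$. Thus

$$(u-th)_+(x)\,(u-th)_-(y)\le C|x-y|^2\qquad(|t|\le1). \tag{4}$$

It remains to take $t$ halfway between $u(x)/h(x)$ and $u(y)/h(y)$. ∎

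**3. Ritz's Method.** We first construct a smooth substitute for $u/h$. Let $\varphi(x)$ be the multiple of $\exp(-\sqrt{1+|x|^2})$ with integral one. It is radial, and $|\nabla\varphi|+|\nabla^2\varphi|\le C\varphi$. For $0<\ell\le1$ let a bar denote convolution with $\varphi_\ell(x)=\ell^{-d}\varphi(x/\ell)$. Put

$$g=\bar h+\ell^2,\qquad v=\bar u/g,\qquad r=u-hv. \tag{5}$$

Note that $v$ and $r$ depend linearly on $u$. Let $[w]_p$ denote the supremum of the $L^p$ norms of $w$ over all unit cubes.

**Lemma.** *Let $H=-\Delta+V$ with bounded $V\ge0$, let $|f|\le1$, and let $u=G_1f$. Then*

$$h\le Cg,\qquad |v|\le1,\qquad|\nabla v|\le C/(g+\ell), \tag{6}$$

$$[r]_2\le C\ell^{3/2},\qquad[(H+1)r]_2+[g\nabla^2v]_2\le C\ell^{-1/2}. \tag{7}$$

*Proof.* We shall combine uniform bounds, which come from (4), with bounds in $L^1$, which come from the equation.

*Uniform bounds.* Since $|u|\le h$, we have $|v|\le1$. Fix $x$ and let $t=\bar u(x)/\bar h(x)$. The functions $(u-th)_\pm$ have equal integrals against $\varphi_\ell(x-\cdot)$. By (4) the product of these integrals is at most $C\ell^2$, so each is at most $C\ell$. Also $|t-v(x)|\,\bar h(x)\le\ell^2$. Consequently

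$$\int\varphi_\ell(x-y)\,|u(y)-v(x)h(y)|\,dy\le C\min\{\ell,\,g(x)\}, \tag{8}$$

the bound by $g(x)$ being immediate from $|u|\le h$.

If $\omega\ge0$ and $\Delta\omega\ge-2$, the mean value inequality gives $\omega\le C\bar\omega+\ell^2$. Applying this to $h$ and to $|u-v(x)h|$, we get $h\le Cg$ and $|r|\le C\ell$.

Differentiation of $gv=\bar u$ gives

$$g\nabla v=\nabla\bar u-v\nabla\bar h,\qquad S:=g\Delta v+2\nabla g\cdot\nabla v=\Delta\bar u-v\Delta\bar h .$$

Put the derivatives on $\varphi_\ell$ and use (8). We obtain the last inequality in (6), and also $|S|\le C/\ell$.

*Bounds in $L^1$.* Let $\zeta$ be a smooth cut-off equal to one on a unit cube. By the equation for $h$,

$$\int\zeta(V+1)h=\int\zeta+\int h\Delta\zeta\le C.$$

Both $|\Delta u|$ and $|\Delta h|$ are at most $(V+1)h+1$. Hence $[\Delta u]_1+[\Delta h]_1\le C$, and so $[S]_1\le C$.

The mean of $u$ over a sphere of radius $\rho$ differs from the value at the centre by the convolution of $\Delta u$ with a positive kernel of mass $\rho^2/2d$. Averaging over $\rho$ gives $[u-\bar u]_1\le C\ell^2$, and likewise for $h$. Since

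$$r=(u-\bar u)-v(h-\bar h)+\ell^2v,$$

we have $[r]_1\le C\ell^2$. Together with the uniform bounds this yields

$$[r]_2^2\le C\ell^3,\qquad[S]_2^2\le C/\ell .$$

*The gradient terms.* Let $\omega$ be $h$ or $g$, so that $0\le\omega\le2$ and $\Delta\omega\ge-1$. Testing with $\zeta^2\omega$ gives $[\nabla\omega]_2\le C$. Testing with $\zeta^2\omega/(\omega+\ell)$ then gives

$$\ell\int\frac{\zeta^2|\nabla\omega|^2}{(\omega+\ell)^2}\le\int\zeta^2+2\int\zeta|\nabla\zeta||\nabla\omega|\le C .$$

By (6), $[\,|\nabla\omega||\nabla v|\,]_2^2\le C/\ell$. The definition of $S$ now shows that $[g\Delta v]_2^2\le C/\ell$. The bound for $(H+1)r$ follows from

$$(H+1)r=f-v+2\nabla h\cdot\nabla v+h\Delta v .$$

Finally, $|\nabla^2v|^2-(\Delta v)^2=\operatorname{div}(\nabla^2v\,\nabla v-\Delta v\,\nabla v)$. Multiply by $(\zeta g)^2$, integrate by parts and apply Cauchy's inequality:

$$\int(\zeta g)^2|\nabla^2v|^2\le2\int(\zeta g)^2(\Delta v)^2+C\int|\nabla(\zeta g)|^2|\nabla v|^2\le C/\ell .\qquad∎$$

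Now let $D$ lie in the cube $Q=(0,1)^d$. The solution of $Hu=f$ minimizes $I(w)=E(w)-2(f,w)$, and $I(w)-I(u)=E(w-u)$. Let $S_n$ be the space of continuous piecewise multilinear functions on the uniform partition of $Q$ into $n^d$ cubes. No boundary conditions are imposed on $S_n$.

**Theorem 2.** *Let $D\subset Q$ be open, $0\le c\in L^1_{\rm loc}(D)$, $|f|\le1$ and $Hu=f$. The products $hP$, $P\in S_n$, belong to the energy space, and*

$$\min_{P\in S_n}I(hP)-I(u)\le C/n. \tag{9}$$

*If $P$ ranges instead over polynomials of degree at most $n$ in each variable, $n\ge2$, the error is at most $C(\log n)/n$. There are fixed $D$ and $f$, with $c=0$, for which the left side of (9) is at least $1/(Cn)$ for all $n\ge8$.*

*Proof.* By the maximum principle $|u|\le x_1(1-x_1)/2$. Thus $u/2=G_1F$, where $F=(f+u)/2$ and $|F|\le1$. It therefore suffices to approximate functions of the form $u=G_1F$ with $|F|\le1$.

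Suppose first that $H=-\Delta+V$ with $V$ bounded, and let the cut-off $\zeta$ equal one on $Q$. For Lipschitz $\psi$ with compact support, integration by parts gives

$$E_1(\psi w)=\int\psi^2w\,(H+1)w+\int w^2|\nabla\psi|^2. \tag{10}$$

By (7) and (10),

$$E_1(\zeta r)\le C\ell,\qquad E_1(h\psi)=\int h^2|\nabla\psi|^2+\int h\psi^2. \tag{11}$$

Take $\ell=1/n$. Let $P$ be the piecewise multilinear function whose value at each node of $\ell\mathbb Z^d$ is the mean of $v$ over the ball of radius $\ell$ about that node. Then $|P|\le1$. This rule reproduces affine functions. So, by Poincaré's inequality, the $L^2$ norm of $\nabla(v-P)$ on a cell is at most $C\ell$ times that of $\nabla^2v$ on the concentric triple cell.

Since $|\nabla g|\le Cg/\ell$, the function $g$ varies by a bounded factor on each triple cell. Hence (6) and (7) give

$$[h\nabla(v-P)]_2^2\le C\ell^2[g\nabla^2v]_2^2\le C\ell,\qquad h(v-P)^2\le\frac{Cg\ell^2}{(g+\ell)^2}\le C\ell .$$

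Using (11) with $\psi=\zeta(v-P)$, we obtain

$$E_1\big(\zeta(u-hP)\big)\le C\ell. \tag{12}$$

For polynomials, observe that $\varphi$ is holomorphic in the tube $|y|<1$, and $|\varphi(x+iy)-\varphi(x)|\le\varphi(x)/2$ for $|y|\le1/10$. Consequently $v$ is holomorphic, with $|v|\le3$, in the tube $|y|<\ell/10$. Expand $v$ in Chebyshev polynomials on a cube containing the support of $\zeta$, and truncate at degree $n$ in each variable. The error in $C^1$ is at most $C\ell^{-d-2}e^{-n\ell/C}$. This does not exceed $\ell$ if $\ell=C'(\log n)/n$ with $C'=C'(d)$ large, so (12) holds again. For the finitely many $n$ with $\ell>1$ take $P=0$.

We now pass to the limit as in section 1. On the support of $\zeta$ the functions $P$ stay bounded in a finite-dimensional space, so a subsequence converges. The limiting $u$ and $h$ vanish outside $Q$. By lower semicontinuity, (12) becomes $E_1(u-hP)\le C\ell$. In the same way (11) shows that $hP$ lies in the energy space for every Lipschitz $P$.

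For the lower bound let $t=x_1-\frac12$, $D=Q\setminus\{t=0\}$, $c=0$ and $u=h\operatorname{sgn}t$. Then $|Hu|=1-h\le1$. Applying (11) in each half of $D$ gives

$$E_1(u-hP)=\int_Dh^2|\nabla P|^2+\int_Dh\,(P-\operatorname{sgn}t)^2 .$$

By Hopf's lemma, $h\ge|t|/C$ on the concentric cube of side $1/2$. Consider a segment crossing this cube parallel to the $x_1$-axis. On it $P$ is piecewise linear with step $1/n$, so

$$(\operatorname{osc}P)^2\le\pi n\int(t^2+n^{-2})P_t^2\,dt\le Cn\int t^2P_t^2\,dt .$$

If $\operatorname{osc}P\ge1$, the segment contributes at least $1/(Cn)$ to the first integral. Otherwise $P\le1/2$ throughout or $P\ge-1/2$ throughout, and the segment contributes at least $1/C$ to the second. It remains to integrate over the segments and to use $E_1\le CE$. ∎

**4. Powers of the Green Operator.** The exponent $3/2$ in (7) determines which powers of $H^{-1}$ can be expressed through the functions (1).

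**Theorem 3.** *Let $L=-\Delta$ and $0<s<3/2$. For every open $D\subset\mathbb R^d$, every $0\le c\in L^1_{\rm loc}(D)$ and every $f\in L^2(D)$,*

$$C_{d,s}^{-1}\,\|H^{-s/2}f\|^2\le\int_0^\infty\lambda^{1-s}A_\lambda(f)^2\,d\lambda\le C_{s}\,\|H^{-s/2}f\|^2, \tag{13}$$

*infinite values being allowed. For $3/2\le s<2$, $D=\{x_1\ne0\}$ and $c=0$, the left inequality fails with every constant.*

*Proof.* In section 5 we prove, independently of this section, that $A_\lambda(f)^2\le7\|G_\lambda f\|^2$. The right inequality follows from this by the spectral theorem, even for $0<s<2$.

For the left inequality let $m=d+2$. We claim that for all $\lambda>0$ and $K\ge2$

$$\lambda^{m-1}\|G_\lambda^mf\|\le CK^2A_\lambda(f)+CK^{1/4}(\log K)^d\,\|G_{K\lambda}f\|. \tag{14}$$

By dilation and section 1 we may take $\lambda=1$ and $H=-\Delta+V$ with $V$ bounded. Put $\ell=K^{-1/2}$.

Let $y\in L^2$, $F=G_1^{m-1}y$ and $u=G_1F$, and define $v,r$ by (5). The kernel of $R_1^{m-1}$ is at most $Ce^{-|x|/2}$. Hence, summing over the cubes $Q$ of the unit lattice,

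$$\sum_Q\|F\|_{L^\infty(Q)}^2\le C\|y\|^2. \tag{15}$$

We estimate the contribution of each piece $1_QF$ separately, normalized so that it is bounded by one. The corresponding $u$ satisfies $|u|\le R_11_Q\le Ce^{-\operatorname{dist}(x,Q)/2}$. Since $g\ge\ell^2$, the corresponding $v$ satisfies

$$|v|+|\nabla v|+|\nabla^2v|\le C\ell^{-4}e^{-\operatorname{dist}(x,Q)/2}.$$

Combine this with $[\nabla h]_2\le C$, with the formula for $(H+1)r$, and with (7). On any lattice cube $Q'$ we get

$$\|(H+K)r\|_{L^2(Q')}\le C\min\{\ell^{-1/2},\ \ell^{-6}e^{-\operatorname{dist}(Q,Q')/2}\}.$$

The sum of the right side over $Q$, or over $Q'$, is at most $CK^{1/4}(\log K)^d$. By linearity, Schur's test and (15), the full functions $v$ and $r$ satisfy

$$\|(1-\Delta)v\|\le CK^2\|y\|,\qquad\|(H+K)r\|\le CK^{1/4}(\log K)^d\|y\|.$$

Since $G_1^my=hv+r$,

$$(G_1^mf,y)=\big(R_1(hf),(1-\Delta)v\big)+\big(G_Kf,(H+K)r\big).$$

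This proves (14).

Square (14), multiply by $\lambda^{1-s}$ and integrate over $\lambda>\delta>0$. For $x\ge0$ we have

$$\int_\delta^\infty\frac{\lambda^{2m-1-s}\,d\lambda}{(x+\lambda)^{2m}}\ge\frac{(x+\delta)^{-s}}{C_{d,s}},\qquad\int_\delta^\infty\frac{\lambda^{1-s}\,d\lambda}{(x+K\lambda)^2}\le C_sK^{s-2}(x+\delta)^{-s}.$$

Thus the finite number $N=\|(H+\delta)^{-s/2}f\|^2$ satisfies

$$N\le C_{d,s}K^4\int_0^\infty\lambda^{1-s}A_\lambda(f)^2\,d\lambda+C_{d,s}K^{s-3/2}(\log K)^{2d}\,N .$$

Because $s<3/2$, we can choose $K$ so that the last term is at most $N/2$. Letting $\delta\to0$ gives (13).

Now let $D=\{x_1\ne0\}$ and $c=0$, so that $h_\lambda=1-e^{-\sqrt\lambda|x_1|}$. Take

$$f=\varepsilon^{-2}\psi(x_1/\varepsilon)\,\chi(x_2,\dots,x_d),$$

where $\psi,\chi$ are test functions, $\psi$ is odd, and $\int t\psi(t)\,dt=\int\chi=1$. On functions odd in $x_1$ the operator $H$ coincides with $-\Delta$. So for small $\varepsilon$ Plancherel's theorem gives

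$$\|H^{-s/2}f\|^2\ge C^{-1}\int_1^{1/(C\varepsilon)}\xi^{2-2s}\,d\xi .$$

The function $h_\lambda f$ is odd in $x_1$, and $h_\lambda\le\sqrt\lambda|x_1|$. Its Fourier transform in $x_1$ is therefore at most $C\varepsilon\sqrt\lambda\,|\xi|\,|\chi|$ in absolute value, whence $A_\lambda(f)^2\le C\varepsilon^2\lambda^{1/2}$. Also $A_\lambda(f)^2\le\lambda^{-2}\|f\|^2\le C\lambda^{-2}\varepsilon^{-3}$. Splitting at $\lambda=\varepsilon^{-2}$, we find that the integral in (13) is at most $C\varepsilon^{2s-3}$. For $3/2\le s<2$ its ratio to $\|H^{-s/2}f\|^2$ tends to zero with $\varepsilon$. ∎

**5. General Convolution Operators.** For $s=1$ neither the dimension nor the local character of the Laplacian matters. Let $L$ be any operator of section 1, for instance $(-\Delta)^\gamma$ with $0<\gamma\le1$, or the difference Laplacian on $\mathbb Z^d$.

**Theorem 4.** *For every open $D\subset X$, every $0\le c\in L^1_{\rm loc}(D)$ and every $f\in L^2(D)$, we have $A_\lambda(f)^2\le7\|G_\lambda f\|^2$ for all $\lambda>0$, and*

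$$\frac1{3600}\,\|H^{-1/2}f\|^2\le\int_0^\infty A_\lambda(f)^2\,d\lambda\le7\,\|H^{-1/2}f\|^2,$$

*infinite values being allowed.*

*Proof.* We begin with $H=L+V$, where $V$ is bounded and

$$Lu=-\int\delta_yu\;\nu(dy),\qquad\delta_yu(x)=u(x+y)-u(x),$$

for a finite symmetric measure $\nu$. The operators $j(I-jR_j)$ of section 1 have this form. Put $\Gamma(u,v)=\frac12\int\delta_yu\,\delta_yv\,\nu(dy)$, so that

$$L(uv)=uLv+vLu-2\Gamma(u,v).$$

*An estimate for $\Gamma$.* Write $h=h_\lambda$. Then $Hh=\lambda(1-h)$, and therefore

$$(L+\lambda)(1-h^2)=2\Gamma(h,h)+2Vh^2+\lambda(1-h)^2\ge2\Gamma(h,h).$$

If $\psi$ is bounded and bounded away from zero, then $\delta_y\psi\cdot\delta_y(w^2/\psi)\le(\delta_yw)^2$. Integration gives the familiar inequality $\int w^2L\psi/\psi\le(Lw,w)$. Take $\psi=1-h^2+\varepsilon$ and let $\varepsilon\to0$. We obtain

$$2\int\Gamma(h,h)\,w^2\le((L+\lambda)w,w).$$

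Choose $w=\Gamma(\rho,\rho)^{1/2}$, where $\rho\in L^2$. Then $\|w\|^2=(L\rho,\rho)$. By the triangle inequality in $L^2(\nu)$, and because translations commute,

$$(Lw,w)\le\tfrac14\iint\|\delta_y\delta_{y'}\rho\|^2\,\nu(dy)\,\nu(dy')=\|L\rho\|^2 .$$

Since $\Gamma(h,\rho)^2\le\Gamma(h,h)w^2$, it follows that $2\|\Gamma(h,\rho)\|^2\le(L\rho,(L+\lambda)\rho)$.

Given $z\in L^2$, put

$$\rho=\lambda R_\lambda z,\qquad\eta=z-\rho=L\rho/\lambda,\qquad p=(\eta,z),\qquad q=\|\eta\|^2 .$$

By the spectral theorem $q\le p$ and $\|\rho\|^2\le\|z\|^2-p$. The last estimate and the product rule read

$$2\|\Gamma(h,\rho)\|\le\lambda\sqrt{2p},\qquad H(h\rho)=\lambda(1-h)\rho+\lambda h\eta-2\Gamma(h,\rho). \tag{16}$$

*The upper bound.* By (16),

$$\|(H+\lambda)(hR_\lambda z)\|\le\sqrt{\|z\|^2-p}+(1+\sqrt2)\sqrt p\le\sqrt7\,\|z\|.$$

Passing to the adjoint operator gives $A_\lambda(f)\le\sqrt7\,\|G_\lambda f\|$.

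*The lower bound.* By symmetry, $(\rho,H(h\rho))=(H\rho,h\rho)\ge\lambda(\eta,h\rho)$. Add to this the value of $(\eta,H(h\rho))$ given by (16). Since $(\eta,\rho)=p-q$ and $\sqrt{2pq}\le p/2+q$, we find

$$(z,H(h\rho))\ge\lambda\Big(\frac p2-2q\Big)+\lambda\int h\eta^2. \tag{17}$$

Put $p^*=\|z\|^2-\lambda(G_\lambda z,z)$. Then $p\le p^*$, because $H\ge L$. Also $\int hz^2\ge\|z\|^2-p^*$, because $\lambda G_\lambda$ is symmetric, preserves positivity and takes $1$ to $h$.

Now let $\lambda=\kappa\mu$ with $\kappa\ge1$, and take $z=G_\mu f$. Then

$$(z,(H+\mu)(h\rho))=(f,h\rho)\le\lambda A_\lambda(f)\|z\|.$$

Insert (17), divide by $\mu$, and use the pointwise inequality $z\rho+\kappa\eta^2\ge(1-\frac1{4\kappa})z^2$. This gives

$$\kappa A_{\kappa\mu}(f)\,\|z\|\ge\Big(1-\frac1{4\kappa}\Big)\|z\|^2-p^*+\kappa\Big(\frac p2-2q\Big). \tag{18}$$

Assume for the moment that $\inf V>0$, and normalize $f$ by

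$$(H^{-1}f,f)=\int_0^\infty\|G_\mu f\|^2\,d\mu=1 .$$

Put $b=\int_0^\infty A_\lambda(f)^2\,d\lambda$ and $M(\kappa)=\kappa\int_0^\infty p\,d\mu$. The spectral theorem for $L$ gives $M'(\kappa)=\int_0^\infty q\,d\mu$. The spectral theorem for $H$ gives

$$\frac{M(\kappa)}\kappa\le\int_0^\infty p^*\,d\mu=\int_0^\infty\frac{dt}{(1+\kappa t)(1+t)^2}\le\min\Big\{\frac\pi{4\sqrt\kappa},\ \frac{\log\kappa}{\kappa-1}\Big\}. \tag{19}$$

Integrating (18) in $\mu$ and applying Schwarz's inequality on the left, we obtain

$$\sqrt{\kappa b}\ \ge\ 1-\frac1{4\kappa}-\frac\pi{4\sqrt\kappa}+\frac M2-2\kappa M' .$$

If $b$ were very small, this would force $M$ to grow like $\kappa^{1/4}$, whereas (19) allows only logarithmic growth. To make this precise, multiply by $\kappa^{-5/4}$ and integrate from $1$ to $e^{12}$. The last two terms become $-2(\kappa^{-1/4}M)'$. Since $M(1)\ge0$ and $M(e^{12})\le12.01$,

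$$4e^3\sqrt b\ \ge\ 4(1-e^{-3})-\frac15-\frac\pi3-24.02\,e^{-3}>1.35 .$$

As $4e^3<81$, we get $b\ge1/3600$.

For an arbitrary bounded $V\ge0$, apply this result to $V+\delta$. The function $h_\lambda$ is then replaced by $\frac\lambda{\lambda+\delta}h_{\lambda+\delta}$, and $\frac\lambda{\lambda+\delta}\|R_\lambda w\|\le\|R_{\lambda+\delta}w\|$ for all $w$. Together with the upper bound this gives

$$\frac1{3600}(G_\delta f,f)\le\int_\delta^\infty A_\lambda(f)^2\,d\lambda\le7\,(G_\delta f,f). \tag{20}$$

The integrand is at most $\lambda^{-2}\|f\|^2$. Hence (20) survives the passages to the limit of section 1, and so does the upper bound for each $\lambda$. It remains to let $\delta\to0$. ∎

Let us return to the problem of Kantorovitch. Let $D\subset\mathbb R^d$ be any bounded open set, and consider

$$\mathcal Au=-\operatorname{div}(a\nabla u)+cu=f$$

with zero boundary values. Here $a(x)$ is a measurable symmetric matrix with eigenvalues in $[\alpha,\beta]$, where $0<\alpha\le1\le\beta$. Let $B$ be the middle operator in (2). By Theorem 4 it extends to an isomorphism from the dual of the energy space onto the energy space, and $T=B^{-1}$ satisfies

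$$\frac\alpha{3600}\,T\le\mathcal A\le7\beta\,T .$$

Consider the process

$$u_{k+1}=u_k+\varepsilon_kB(\mathcal Au_k-f),$$

where $\varepsilon_k$ minimizes the functional $(\mathcal Au,u)-2(f,u)$ along the line. By section 5 of [1], each step multiplies the excess of the functional over its minimum by at most $1-\alpha/(25200\beta)$. This factor does not depend on $D$, on $c$ or on the dimension. The operator $B$ is built from convolutions in the whole space and multiplications by the functions (1), and no mapping of the domain is needed.

We conclude with the relation of these results to earlier work.

Trial functions of the form "weight times polynomial" go back to Kantorovitch [2], and weighted splines were studied by Höllig, Reif and Wipper [6]. Their estimates require regularity of the domain and the weight. For arbitrary domains, Dal Maso and Garroni [7] and Dal Maso and Murat [8] used the solution with right-hand side $1$ as a weight, and proved density and corrector theorems without rates. Sato [9] gives quantitative estimates, in terms of torsional rigidity, for supercritically perforated domains. Multiscale methods such as [10] reach higher orders by solving separate auxiliary problems for the nodes of each grid, whereas Theorem 2 uses one weight for all grids. We know of no earlier rate for this method that is uniform over all open sets.

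The exponent $3/2$ is the one found by Jerison and Kenig [11] for the Sobolev regularity of the solution itself in Lipschitz domains. The formula of [4] was applied to solutions which change sign, in shape optimization, by Briançon, Hayouni and Pierre [12].

Pointwise factorizations of the Dirichlet heat kernel through survival probabilities are due to Varopoulos [13] for Lipschitz domains. For jump processes in fat open sets they are due to Bogdan, Grzywny and Ryznar [14]; see also [15]. For the Laplacian such a factorization is false in general, as one sees by taking points on opposite sides of a slit. Theorems 3 and 4 show that a version for quadratic forms holds without geometric assumptions.

The operator $B$ resembles the multilevel preconditioner of Bramble, Pasciak and Xu [16]. That preconditioner has been extended, under geometric conditions, to unresolved domains [17] and to fractional Laplacians [18]. The growth argument for $M(\kappa)$ is a variant of Widman's hole filling [19], carried out in the spectral parameter.
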